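# Online Learning of Disturbance Distributions under Arbitrarily Time-varying Dynamics with Minimax Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the disturbance distribution of a fully observed, linearly parameterized environment can be learned when its $p$ coefficients change arbitrarily at every step. The disturbance has independent subGaussian components. First, we construct a finite-sample Wasserstein ambiguity set whose radius is an explicit function of the leverage scores of the predictors, and we prove a corresponding lower bound. If the span of the predictors visits all directions evenly, the optimal radius after $T$ steps has order $\sqrt{\ln T/T}$ for $p=1$ and $T^{-1/(p+1)}$ for $p\ge2$, in every state dimension $n>p$. Second, we treat predictors with a fixed span. There the optimal radius has order $1/\sqrt{\ln T}$ or does not shrink, according to a rank test. A differential-drive robot on an arbitrary road realizes the critical rate $\sqrt{\ln T/T}$.

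## I. Introduction

The mean behavior of an environment may change much faster than its noise. Li, Fooladivanda and Martínez [1] model the mean as a combination of known predictors, estimate the coefficients, and center an ambiguity set at the shifted residuals. Their model permits time-varying coefficients, but their analysis uses one coefficient vector for the whole data window, and their reported error spikes when that vector jumps. We consider coefficients that may jump at every step. They can then never be estimated consistently. Can the ambiguity about the disturbance still vanish, and how fast?

With known dynamics, the radius in [1] has order $T^{-1/n}$ for $n\ge3$, and ambiguity sets that use independence of the components avoid this dependence on $n$ [2]. With unknown inputs, noise identification has addressed covariances, moments and parametric densities [3], [4]. For a fixed linear mixture of independent variables, identification of the whole law is classical [5], [6] and is used for factor and panel models [7], [8]. For repeated measurements of a subGaussian signal, the rates in [9] correspond to the resolution $(\ln\ln T/\ln T)^{1/2}$, under weaker noise assumptions than ours. Varying mixtures arise in random coefficient regression [10], where recent methods pool nearby directions [11], [12]. For example, [11] obtains $T^{-1/(2n-1)}$ in a sliced distance for $n\ge6$, without independence, and leaves optimality open. Optimal deconvolution rates with known error laws appear in [13]–[15]. In our problem the contaminating law is the unknown law itself, and the mixture changes in closed loop. We know of no earlier minimax rate for it.

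*Statement of Contributions:* We construct an ambiguity set that is valid for all predictors, input policies and coefficient sequences. It requires no density and allows characteristic functions to vanish. For every deterministic sequence of predictor spans, its radius is optimal within a factor of order $\sqrt{\ln T}$, and no formula based on leverages alone can close this gap. Under a power-law excitation condition we find the exact order of the optimal radius, including a logarithm at the critical exponent. We also find the exact order for every fixed proper span. Notation is collected in the footnote.¹

> ¹ The $e_i$ are the coordinate vectors, $A^\dagger$ is the Moore–Penrose inverse, $A\circ B$ is the entrywise product, and $\imath^2=-1$. A law $\mu$ has marginals $\mu_i$ and characteristic function $\phi_\mu$. The 1-Wasserstein metric is $d_W$, with closed balls $\mathbb B_\epsilon(\cdot)$. On $\mathbb R$ it equals the $L^1$ distance between distribution functions. We have $d_W(\mu,\nu)\ge d_W(\mu_i,\nu_i)$ always, and $d_W(\mu,\nu)\le\sum_id_W(\mu_i,\nu_i)$ for product laws. For an interval $I$, we set $\|g\|_I^2:=\int_I(|g|^2+|g'|^2+|g''|^2)$. Positive constants $c,C$ may change between lines.

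## II. Problem Statement

The state $x_t\in\mathbb R^n$ starts at a given $x_0$ and obeys

$$x_{t+1}=f_t^{(0)}+F_t\alpha_t+w_t,\qquad F_t:=[f_t^{(1)}\ \cdots\ f_t^{(p)}],\tag{1}$$

where $f_t^{(k)}:=f^{(k)}(t,x_t,d_t)$ for known predictors $f^{(k)}$. The input $d_t$ is produced from past observations by a known, possibly randomized, policy.

**Assumption II.1 (Independent subGaussian components).** The $w_t$ have a common unknown law $\mathbb W\in\mathcal S$. Here $\mathcal S$ is the set of product laws whose marginals satisfy $\int e^{\lambda x}\mu_i(dx)\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$, with $\sigma$ known. In particular, they are centered.

**Assumption II.2 (Unrestricted coefficients).** There is a filtration $(\mathcal F_t)$ such that $x_t,d_t,\alpha_t$ are $\mathcal F_t$-measurable and $w_t$ is independent of $\mathcal F_t$.

Thus an adversary who sees the past may choose $\alpha_t\in\mathbb R^p$, with no bound on its size or variation. We call a pair $(\mathbb W,\{\alpha_t\})$ satisfying both assumptions an *environment*. From $T$ observed transitions, we seek a center $\hat{\mathbb W}$ and a radius $\hat\epsilon$ with

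$$\operatorname{Prob}\big(\mathbb W\in\mathbb B_{\hat\epsilon}(\hat{\mathbb W})\big)\ge1-\beta,\tag{2}$$

for a fixed $\beta\in(0,1/2)$. The *minimax radius* $\epsilon_T^\star$ is the infimum of the deterministic radii for which some center achieves (2) throughout a class of environments. Unless specified, the class contains all environments.

**Remark II.1 (On the next state).** Given $\mathcal F_T$, the law of $x_{T+1}$ is the translate $\mathbb W+f_T^{(0)}+F_T\alpha_T$. If $\alpha_T$ is known to lie in $\mathcal A\subseteq\mathbb R^p$, then (2) places this law in

$$\bigcup_{\alpha\in\mathcal A}\mathbb B_{\hat\epsilon}\big(\hat{\mathbb W}+f^{(0)}_T+F_T\alpha\big)$$

with probability at least $1-\beta$. The union is unavoidable, since the past does not constrain $\alpha_T$.

## III. Characterization of the Disturbance under General Predictors

Let $P_t:=F_tF_t^\dagger$ and $\Pi_t:=I-P_t$. The *leverage* of coordinate $i$ is $h_{t,i}:=e_i^\top P_te_i\in[0,1]$. When $h_{t,i}<1$, put $v_{t,i}:=\Pi_te_i/(1-h_{t,i})$. The coefficients cancel from the residual

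$$y_{t,i}:=v_{t,i}^\top(x_{t+1}-f_t^{(0)})=v_{t,i}^\top w_t.$$

The $i$th entry of $v_{t,i}$ is one, and the squares of the others sum to $h_{t,i}/(1-h_{t,i})$. A small leverage therefore gives a slightly blurred sample of $\mathbb W_i$. We count such samples by

$$N_i(u):=\#\{t<T: h_{t,i}\le u^2\},\qquad \tilde N_i(u):=\sum_{t<T}e^{-h_{t,i}/u^2}.$$

For a nondecreasing $M:(0,1]\to[0,\infty)$, define

$$R(M):=\left(\int_0^1\frac{u\,du}{1+uM(u)}\right)^{1/2}.\tag{3}$$

Our construction uses many blurred samples at low frequencies and a few sharp samples at high frequencies. Frequency-dependent weighting appears in [13] for known blur. Here the blur is unknown, and we remove it by fitting all marginals together.

Choose units in which $\sigma=1$. Let $u_j:=2^{-j-3}$, $I_0:=(0,1)$, and $I_j:=(2^{j-1},2^j)$ for $j\ge1$. Select nondecreasing integer-valued *quotas* $M_1,\dots,M_n\ge0$, and put $m_{ij}:=M_i(u_j)$. The quotas are *met* if $m_{ij}\le N_i(u_j)$ for all $i$ and $j\ge0$.

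Suppose they are met. If some $m_{i0}=0$, let $\mathcal W:=\mathcal S$. Otherwise let $J_i:=\max\{j:m_{ij}\ge2^j\}$. For $j\le J_i$, let $S_{ij}$ contain the first $m_{ij}$ times with $h_{t,i}\le u_j^2$, and define

$$Z_{ij}^\mu(\xi):=\frac1{m_{ij}}\sum_{t\in S_{ij}}\frac{e^{\imath\xi y_{t,i}}-\phi_\mu(\xi v_{t,i})}{\xi},\qquad V_i:=\sum_{j=0}^{J_i}\frac{2^{-j}}{m_{ij}},$$

$$\mathcal W:=\Big\{\mu\in\mathcal S:\ \sum_{j=0}^{J_i}\|Z_{ij}^\mu\|_{I_j}^2\le(100q^2)^2V_i\ \text{ for all }i\Big\}.\tag{4}$$

**Theorem III.1 (Finite-sample ambiguity set).** Select the quotas and $q$ in either of two ways.

* **(a)** The quotas are deterministic, and $q:=\max\{2,\ln(n/\beta)\}$.
* **(b)** $M_i$ is $N_i$ rounded down to an element of $\{0,1,2,4,8,\dots\}$, and $q:=\max\{2,\ln(n(1+\log_2T)^2/\beta)\}$. These quotas are always met, and $R(M_i)\le\sqrt2R(N_i)$.

In every environment, the probability that the quotas are met and $\mathbb W\notin\mathcal W$ is at most $\beta$. Whenever they are met, the $d_W$-diameter of $\mathcal W$ is at most

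$$\hat\epsilon:=4\cdot10^4\,n\,\sigma q^2\max_iR(M_i).\tag{5}$$

Any member of $\mathcal W$ can thus serve as $\hat{\mathbb W}$. A measurable choice exists because $\mathcal S$ is compact and the constraints are continuous in $\mu$. If $\mathcal W$ is empty or undefined, we use the Dirac law at zero.

The same functional limits every method. Let $\mathcal E_i$ be the class of environments in which $\mathbb W_l=\mathcal N(0,2\sigma^2/3)$ for $l\ne i$, while $\mathbb W_i$ has an even density between $1/2$ and $3/2$ times this Gaussian density.

**Theorem III.2 (Lower bound on any radius).** Let $M$ be nondecreasing, with $\mathbb E\tilde N_i(u)\le M(u)$ for all $u\in(0,1]$ throughout $\mathcal E_i$. If a center and a possibly random radius $\hat\epsilon$ satisfy (2) throughout $\mathcal E_i$, then

$$\sup_{\mathcal E_i}\mathbb E\hat\epsilon\ge c\,\sigma R(M),$$

where $c$ is an absolute constant.

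The proof only needs fluctuations $F_t\alpha_t$ of the same size as the disturbance. The two theorems together give the optimal radius.

**Theorem III.3 (Minimax radius).**

**(a)** If the spans of the $F_t$ are deterministic and $T\ge3$, then, with absolute constants and $q$ as in Theorem III.1(a),

$$\frac{c\,\sigma}{\sqrt{\ln T}}\max_iR(N_i)\le\epsilon_T^\star\le Cn\sigma q^2\max_iR(N_i).\tag{6}$$

**(b)** Let $a>0$ and $\kappa\ge1$. Consider a class of environments in which

$$\operatorname{Prob}(h_{t,i}\le u^2\mid\mathcal F_{t-1})\ge u^a/\kappa\qquad\text{for all }i,\ t\ge1,\ u\in(0,1].$$

Suppose that for some $i$ the class contains $\mathcal E_i$, and that on $\mathcal E_i$ these probabilities for coordinate $i$ are at most $\kappa u^a$. Then, for large $T$ and up to constants depending on $n,a,\kappa,\beta$,

$$\epsilon_T^\star\asymp\sigma\begin{cases}T^{-1/2},&a<1,\\ \sqrt{\ln T/T},&a=1,\\ T^{-1/(a+1)},&a>1.\end{cases}\tag{7}$$

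**Example III.1 (Evenly spread predictors).** Let $1\le p<n$. Suppose that, given $\mathcal F_{t-1}$, the span of $F_t$ has a density on the $p$-planes that is bounded above and away from zero, uniformly. The leverages of a uniform $p$-plane have the law $\mathrm{Beta}(p/2,(n-p)/2)$, so (7) holds with $a=p$. For a single coefficient, the price of not knowing it is only a factor $\sqrt{\ln T}$. In comparison, the empirical law of the residuals with $h_{t,i}\le u^2$ has the elementary error bound $u+(Tu^p)^{-1/2}$, which gives $T^{-1/(p+2)}$.

**Online Procedure:** At each time $T$:

1. Append the newest leverages and residuals, and update the counts $N_i$.
2. Select the quotas of Theorem III.1(b) and a member $\hat{\mathbb W}$ of (4).
3. Report the ball of radius (5), or the set of Remark II.1.

No window length or change detection is needed. All proofs are in the Appendix.

## IV. Characterization of the Disturbance under Predictors with a Fixed Span

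If the span never moves, some coordinate is never seen sharply, and (5) does not vanish. Independence may still identify its law.

**Theorem IV.1 (Fixed-span dichotomy).** Let $\Pi_t\equiv\Pi\ne I$ be deterministic.

**(a)** If $\Pi\circ\Pi$ is nonsingular, then $\epsilon_T^\star\asymp\sigma/\sqrt{\ln T}$ for large $T$, with constants depending on $\Pi$ and $\beta$.

**(b)** If $\Pi\circ\Pi$ is singular, then $\epsilon_T^\star\ge\sigma/8$ for every $T$.

The rank test is Rao's condition for estimating heteroscedastic variances [16]. Its use for identification, through second logarithmic derivatives, is also known [6]–[8]. What we add is the exact rate, which equals that of deconvolution with a *known* Gaussian error [14] and has no $\ln\ln T$ factor.

**Example IV.1 (Both ends of (6) occur).** Let $n=6$ and $p=3$. If $\Pi$ is half the Gram matrix of unit vectors along the six diagonals of an icosahedron, then $\Pi\circ\Pi=\frac15I+\frac1{20}\mathbf 1\mathbf 1^\top$ is nonsingular. If $\Pi$ consists of three diagonal blocks $\frac12\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, then $\Pi\circ\Pi$ is singular. All leverages equal $1/2$ in both cases, so $R(N_i)\asymp1$. The minimax radii have orders $\sigma/\sqrt{\ln T}$ and $\sigma$, respectively.

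## V. Illustration

We apply the results analytically to the robot of [1]. Its state consists of a planar position and a heading $x_3$, which we lift to $\mathbb R$. The three road zones in [1] differ only by an offset in the forward speed. We let this offset $\alpha_t$ be arbitrary. Then $p=1$, $F_t$ is proportional to $(\cos x_{t,3},\sin x_{t,3},0)^\top$, and

$$h_{t,1}=\cos^2x_{t,3},\qquad h_{t,2}=\sin^2x_{t,3},\qquad h_{t,3}=0.$$

Consider the environments whose heading disturbance, modulo $2\pi$, has a density between two positive constants, chosen to admit $\mathcal N(0,2\sigma^2/3)$. The conditional density of the heading modulo $2\pi$ obeys the same bounds under any wheel-speed policy. Theorem III.3(b) applies with $a=1$ and gives

$$\epsilon_T^\star\asymp\sigma\sqrt{\ln T/T},$$

with constants that depend on the density bounds. The radius in [1] has order $T^{-1/3}$ here even when the road is known.

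Turning is essential. For the planar motion at a fixed heading, $\Pi\circ\Pi$ is a $2\times2$ matrix of rank one, and Theorem IV.1(b) rules out learning.

## VI. Conclusions

The disturbance distribution can be learned even when the coefficients of the mean behavior cannot. The rate is governed by how often the predictors are nearly orthogonal to each coordinate axis. Our rates are sharp in $T$, but we have not optimized the dependence on $n$ and $\beta$. Selecting a member of (4) is a nonconvex feasibility problem, and we make no claim about its computational cost.

## Appendix

We use three auxiliary lemmas. The first is a form of Esseen's $L^1$ smoothing inequality.

**Lemma A.1 (Smoothing).** Let $\mu,\nu$ be subGaussian laws on $\mathbb R$, $g(\xi):=(\phi_\mu(\xi)-\phi_\nu(\xi))/\xi$, and $K\ge1$. Then $d_W(\mu,\nu)\le5\|g\|_{(0,K)}+8/K$.

*Proof.* Let $Y$ have density proportional to $(\sin(x/4)/x)^4$. Its characteristic function $k$ is supported on $[-1,1]$, and $\mathbb EY^2=12$, so $|k'|\le\mathbb E|Y|<4$. Convolving both laws with that of $Y/K$ changes their distance by at most $8/K$. The difference $D$ of the smoothed distribution functions has Fourier transform $\hat D(\xi)=\imath g(\xi)k(\xi/K)$. By Cauchy–Schwarz and Plancherel,

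$$\Big(\int|D|\Big)^2\le\pi\int(1+x^2)D^2=\int_0^K(|\hat D|^2+|\hat D'|^2)\le25\|g\|_{(0,K)}^2.\qquad\blacksquare$$

**Lemma A.2 (Martingale moments).** For $q\ge2$, martingale differences $D_k$ in a separable Hilbert space satisfy $\|\sum_kD_k\|_{L^q}^2\le(q-1)\sum_k\|D_k\|_{L^q}^2$.

*Proof.* The real-valued case is [17, Thm. 2.1]. In finite real dimension, apply it to $\langle\eta,D_k\rangle$, where $\eta$ is an independent standard Gaussian vector. This multiplies every $L^q$ norm by the same constant. The general case follows by projection and monotone convergence. ∎

**Lemma A.3 (A path avoiding small values).** Let $f$ be entire, with $f(0)=1$ and $|f(\zeta)|\le e^{b|\zeta|^2}$. For every $K>0$ there is $r\in[K/2,K]$ such that $|f|\ge e^{-CbK^2}$ on the circle $|\zeta|=r$ and on one of its radii. The constant $C$ is absolute.

*Proof.* We use the minimum modulus theorem [18, Ch. I, Thm. 11]. For $\rho>0$ and $0<\eta\le3e/2$, it states that

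$$\ln|f(\zeta)|\ge-\Big(2+\ln\frac{3e}{2\eta}\Big)\ln\max_{|z|=2e\rho}|f(z)|$$

on $|\zeta|\le\rho$, outside discs whose radii sum to at most $4\eta\rho$. Apply it with $\rho_k=2^{-k}K$ and $\eta_k=2^{-k}/100$, for $k\ge0$. Each resulting bound is at least $-CbK^2$.

The discs for $k=0$ have total diameter at most $0.08K$, so some circle with $r\in[K/2,K]$ avoids them. A disc of the $k$th family that has radius $s$ and meets the annulus $\rho_k/2\le|\zeta|\le\rho_k$ subtends an angle at most $7s/\rho_k$ at the origin. These angles sum to at most $28\sum_k\eta_k<2\pi$. Hence some ray avoids the $k$th family within the $k$th annulus, for every $k$. ∎

### Proof of Theorem III.1

We take $\sigma=1$. If some $m_{i0}=0$, then $R(M_i)^2\ge1/128$ and $\mathcal S$ has diameter at most $2n$, so the claims hold. Otherwise, we prove coverage first and then bound the diameter.

**Step 1 (Coverage).** Let $\vartheta_y(\xi):=(e^{\imath\xi y}-1)/\xi=\imath\int_0^ye^{\imath\xi z}dz$ on $I_0$, and $\vartheta_y(\xi):=e^{\imath\xi y}/\xi$ on $I_j$ for $j\ge1$. Differentiating twice gives

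$$\|\vartheta_y\|_{I_j}\le\sqrt6\,2^{-j/2}(1+|y|)^3.$$

Fix $i$, $j$ and a deterministic $m\ge1$. Let $\tau_k$ be the $k$th time $t<T$ with $h_{t,i}\le u_j^2$, or $T$ if there is none. These are stopping times. On $\{\tau_k=t\}$ with $t<T$, set

$$D_k:=\vartheta_{y_{t,i}}-\mathbb E[\vartheta_{y_{t,i}}\mid\mathcal F_t],$$

and set $D_k:=0$ otherwise. The $D_k$ are martingale differences. Their average $Z:=m^{-1}\sum_{k\le m}D_k$ equals $Z_{ij}^{\mathbb W}$ whenever the quotas are met and $m_{ij}=m$.

At the selected times, $y_{t,i}$ is conditionally subGaussian with variance proxy $\|v_{t,i}\|^2\le64/63$. Its $r$th absolute moment is thus at most $2(64r/(63e))^{r/2}$, and the $L^{3q}$ norm of $1+|y_{t,i}|$ is at most $1.9\sqrt q$. It follows that $\|D_k\|_{L^q}\le34q^{3/2}2^{-j/2}$. By Lemma A.2,

$$\big(\mathbb E\|Z\|_{I_j}^q\big)^{1/q}\le34q^2(2^{-j}/m)^{1/2}.\tag{8}$$

In case (a), sum the squares over $j$ by Minkowski's inequality in $L^{q/2}$. Markov's inequality then bounds the probability that $\mathbb W$ violates the $i$th constraint of (4) by $0.34^q\le\beta/n$.

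In case (b), apply Markov's inequality to (8) for each triple $(i,j,m)$ with $m$ a power of two and $2^j\le m\le T$. There are at most $n(1+\log_2T)^2$ triples. With probability at least $1-\beta$, all satisfy $\|Z\|_{I_j}\le100q^2(2^{-j}/m)^{1/2}$, and then $\mathbb W\in\mathcal W$.

**Step 2 (Removing the unknown blur).** Let $\mu,\nu\in\mathcal W$ have marginal characteristic functions $\phi_l,\psi_l$. Put

$$g_l(\xi):=\frac{\phi_l(\xi)-\psi_l(\xi)}\xi,\qquad\Lambda:=\max_l\|g_l\|_{(0,2^{J_l})}.$$

Each $g_l$ is entire, so $\Lambda<\infty$. Also $g_l(0)=0$, because both laws are centered. By the product rule, $\|\chi g\|_I\le3b\|g\|_I$ whenever $|\chi|,|\chi'|,|\chi''|\le b$ on $I$.

Fix $i$ and $j\le J_i$. For $t\in S_{ij}$, let $c_{t,l}$ be the entries of $v_{t,i}$, so that $\sum_{l\ne i}c_{t,l}^2\le4^{-j}/63$. Let $A(\xi)$ be the average over $S_{ij}$ of $\prod_{l\ne i}\phi_l(c_{t,l}\xi)$, and define $B$ likewise from the $\psi_l$. Then

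$$g_i=(Z_{ij}^\nu-Z_{ij}^\mu)+(1-A)g_i-\psi_i\,\frac{A-B}{\xi}.\tag{9}$$

The function $A$ is the characteristic function of a centered law with variance at most $4^{-j}/63$. Hence $|1-A|,|A'|,|A''|\le1/63$ on $I_j$, and the second term of (9) has norm at most $\frac3{63}\|g_i\|_{I_j}$.

Telescoping the products shows that $\psi_i(A-B)/\xi$ is an average of sums

$$\sum_{l\ne i}c_{t,l}\,g_l(c_{t,l}\xi)\,\chi_{t,l}(\xi),$$

where each $\chi_{t,l}$ is the characteristic function of a law with second moment at most $2$. For $\xi\in I_j$, all arguments $c_{t,l}\xi$ lie in $[-1,1]$. On that interval, by conjugate symmetry,

$$|g_l'|\le\int_0^1(|g_l'|+|g_l''|)\le\sqrt2\Lambda,\qquad|g_l(s)|\le\sqrt2\Lambda|s|.$$

For $c=c_{t,l}$, it follows that

$$\|c\,g_l(c\,\cdot)\|_{I_j}^2\le\Lambda^2\big(\tfrac23c^42^{3j}+2c^42^j+|c|^5\big)\le4\cdot2^{3j}c^4\Lambda^2.$$

The third term of (9) therefore has norm at most $6\cdot2\cdot2^{3j/2}\Lambda\cdot4^{-j}/63=\frac{12}{63}2^{-j/2}\Lambda$.

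Take the $\ell^2$ norm of (9) over $j\le J_i$, and then the maximum over $i$. This gives

$$\Lambda\le200q^2\max_i\sqrt{V_i}+\frac{3+12\sqrt2}{63}\Lambda,$$

so $\Lambda\le400q^2\max_i\sqrt{V_i}$.

**Step 3 (Evaluating the radius).** The interval $[u_{j+1},u_j]$ contributes at least $2^{-j-4}/(2^{j+4}+m_{ij})$ to $R(M_i)^2$. For $j\le J_i$ we have $m_{ij}\ge2^j$, and summing gives $V_i\le272R(M_i)^2$. For $j=J_i+1$ we have $m_{ij}<2^j$, which gives $2^{-J_i}\le33R(M_i)$. By Lemma A.1,

$$d_W(\mu_i,\nu_i)\le5\Lambda+8\cdot2^{-J_i}\le4\cdot10^4q^2\max_lR(M_l).$$

Summing over $i$ proves (5). ∎

### Proof of Theorem III.2

We perturb $\mathbb W_i$ at many scales and apply a small-ball version of the van Trees argument [19]. Multiscale perturbations are also used in [20] to obtain the critical logarithm for direct samples in the plane. Choose units with $\sigma^2=3/2$, and let $\gamma$ be the standard normal density.

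**Step 1 (A family of environments).** Let $K_j:=2^{j+j_0}$, where $j_0\ge2$ is an absolute constant fixed in Step 3. For $K=K_j$, let $a_l:=2\pi l/K$ and

$$\Delta(x):=\Big(\frac{\sin(Kx/2)}{K\sin(x/2)}\Big)^2.$$

This Fejér kernel has degree $K-1$ and integral $2\pi/K$ over a period. It satisfies $\sum_{l=0}^{K-1}\Delta(x-a_l)=1$. For $1\le l\le K/4$, define the odd functions

$$\Psi_{jl}(x):=K^{-1}\sin(3Kx)\,[\Delta(x-a_l)+\Delta(x+a_l)].$$

Their frequencies satisfy $2K_j<|k|<4K_j$, so different levels have disjoint spectra. The brackets sum over $l$ to at most one. Bernstein's inequality in $L^\infty$ and $L^2$, together with Cauchy–Schwarz, gives

$$\Big\|\sum_l\theta_l\Psi_{jl}'\Big\|_\infty\le4\max_l|\theta_l|,\qquad\int_0^{2\pi}\Big(\sum_l\theta_l\Psi_{jl}'\Big)^2\le\frac{64\pi}{K_j}\sum_l\theta_l^2.\tag{10}$$

Let $m_j:=M(2^{-j-1})$, and let $J$ be the first $j\ge0$ with $m_j\le2^j$. Put $b_j:=\frac1{80}(1+2^{-j}m_j)^{-1/2}$. For $j<J$ we have $m_j>2^{J-1}$, so $\sum_{j\le J}b_j\le5/80$. Splitting (3) dyadically gives

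$$R(M)^2\le\frac12\sum_{j\ge0}\frac{4^{-j}}{1+2^{-j}m_j}\le80^2\sum_{j\le J}4^{-j}b_j^2.\tag{11}$$

The last inequality holds because the terms with $j>J$ sum to at most $4^{-J}/3$, while the $J$th term is at least $4^{-J}/2$.

For $\theta_{jl}\in[-1,1]$, set $s_\theta:=\sum_{j\le J}\sum_lb_j\theta_{jl}\Psi_{jl}'$ and $\bar s_\theta:=\int s_\theta\gamma$. By (10), $|s_\theta|\le1/4$. Give $\mathbb W_i$ the even density $\gamma\,(1+s_\theta-\bar s_\theta)$, and let the other marginals be standard normal. This law belongs to $\mathcal S$, since

$$\mathbb Ee^{\lambda w_{t,i}}-1=\mathbb E[\cosh(\lambda w_{t,i})-1]\le\tfrac32(e^{\lambda^2/2}-1)\le e^{3\lambda^2/4}-1.$$

Take $\alpha_t:=F_t^\dagger\eta_t$, with fresh standard Gaussian vectors $\eta_t$. All these environments lie in $\mathcal E_i$. Draw the $\theta_{jl}$ independently with density $\cos^2(\pi\theta/2)$ on $[-1,1]$.

**Step 2 (Fisher information).** The new observation at time $t$ is $z_t:=w_t+P_t\eta_t$. Condition on the observed past. Under $\theta=0$, the covariance of $w_t$ given $z_t$ is $I-(I+P_t)^{-1}=P_t/2$. Thus $w_{t,i}$, given $z_t$, is normal with variance $h_{t,i}/2$ and a mean $\zeta_t$ whose law is $\mathcal N(0,1-h_{t,i}/2)$.

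Let $U_t$ denote convolution with $\mathcal N(0,h_{t,i}/2)$. The input policy does not depend on $\theta$, so the likelihood ratio of the data with respect to $\theta=0$ is $\prod_tL_t$, where

$$L_t=1+U_ts_\theta(\zeta_t)-\bar s_\theta\ge\tfrac12.$$

Fix a unit vector $\delta=(\delta_{jl})$. Given $\theta$, the scores $\partial_\delta\ln L_t$ are martingale differences. Their conditional variances are at most

$$2\,\mathbb E_0\big[(U_ts_\delta(\zeta_t))^2\mid\text{past}\big]\le C\int_0^{2\pi}(U_ts_\delta)^2\le C\sum_{j,l}e^{-2h_{t,i}K_j^2}\,\frac{b_j^2\delta_{jl}^2}{K_j}.$$

Here we used that $\bar s_\delta$ is the mean of $U_ts_\delta(\zeta_t)$ under $\theta=0$, that $\zeta_t$ modulo $2\pi$ has a bounded density, and then Parseval's identity with (10).

Now $\sum_t\mathbb Ee^{-2h_{t,i}K_j^2}\le m_j$ and $b_j^2m_j\le K_j$. The prior contributes the information $\pi^2$. Hence the score $S_\delta$ of the joint density of $\theta$ and the data satisfies $\mathbb ES_\delta^2\le C_1^2$, with $C_1$ absolute.

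**Step 3 (Sensitivity of the distribution function).** For $x\ge0$, the distribution function of $\mathbb W_i$ is $H_\theta(x)=H_0(x)+\langle G(x),\theta\rangle$, where

$$G_{jl}(x)=b_j\int_0^x\gamma\cdot\Big(\Psi_{jl}'-\int_{\mathbb R}\gamma\Psi_{jl}'\Big).$$

Integrate by parts and use $\int_{\mathbb R}|\gamma'\Psi_{jl}|\le C\int_0^{2\pi}|\Psi_{jl}|\le CK_j^{-2}$. This yields

$$|G_{jl}(x)-b_j\gamma(x)\Psi_{jl}(x)|\le Cb_jK_j^{-2}.$$

On $a_l+[\frac\pi{12K_j},\frac\pi{4K_j}]$ we have $\Psi_{jl}\ge1/(2K_j)$. For each $j$, these intervals are disjoint, lie in $[0,\pi]$, and have total length $\pi/24$. For a large enough $j_0$, therefore, $\int_0^\pi(\sum_lG_{jl}^2)^{1/2}\ge cb_j2^{-j}$. Minkowski's inequality and (11) give

$$\int_0^\pi\|G(x)\|\,dx\ge c\Big(\sum_{j\le J}4^{-j}b_j^2\Big)^{1/2}\ge cR(M).\tag{12}$$

**Step 4 (From information to the radius).** Let $\hat H$ be the distribution function of $\hat{\mathbb W}_i$. Fix $x$ with $G(x)\ne0$, and put $X(x):=H_\theta(x)-\hat H(x)$ and $\delta:=G(x)/\|G(x)\|$. Let $X_r$ be $X(x)$ clipped to $[-r,r]$. The prior vanishes on the boundary of its cube, so integration by parts in the direction $\delta$ gives

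$$\|G(x)\|\operatorname{Prob}(|X(x)|<r)=-\mathbb E[X_rS_\delta]\le C_1r.$$

Thus $|X(x)|\ge\|G(x)\|/(4C_1)$ with probability at least $3/4$. The coverage event $\Omega$ in (2) has probability at least $1/2$, and on it $\hat\epsilon\ge\int|X|$. Hence

$$\mathbb E\hat\epsilon\ge\int_0^\pi\mathbb E\big[\mathbf 1_\Omega|X(x)|\big]dx\ge\frac1{16C_1}\int_0^\pi\|G(x)\|\,dx.$$

The left side is an average over environments in $\mathcal E_i$, so (12) completes the proof. ∎

### Proof of Theorem III.3

**(a)** The upper bound is Theorem III.1(a) with $M_i=N_i$. For the lower bound, let $\lambda:=\sqrt{\ln T}\ge1$. Then $\tilde N_i(u)\le N_i(\lambda u)+1$, so

$$R(\tilde N_i)^2\ge\int_0^{1/\lambda}\frac{u\,du}{2+uN_i(\lambda u)}\ge\frac{R(N_i)^2}{2\lambda^2}.$$

Apply Theorem III.2 with $M=\tilde N_i$.

**(b)** Let $u_*:=T^{-1/(a+1)}$ and $r_T^2:=T^{-1}\int_{u_*}^1u^{-a}du$. Then $\sigma r_T$ has the order stated in (7), and $u_*\le Cr_T$ for large $T$.

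Take $M_i(u):=\lfloor(T-1)u^a/(2\kappa)\rfloor$ for $u\ge u_*$, and zero otherwise. Each $N_i(u)$ stochastically dominates a binomial variable with parameters $T-1$ and $u^a/\kappa$. By Chernoff's bound, the quotas fail with probability at most $n\log_2T\cdot\exp(-(T-1)u_*^a/(8\kappa))$, which is below $\beta/2$ for large $T$. Moreover,

$$R(M_i)^2\le\frac{u_*^2}2+\int_{u_*}^1\frac{2\kappa\,du}{(T-1)u^a}\le Cr_T^2.$$

Theorem III.1(a), with $\beta/2$ in place of $\beta$, gives the upper bound.

On $\mathcal E_i$, for $t\ge1$,

$$\mathbb Ee^{-h_{t,i}/u^2}=\int_0^\infty e^{-z}\operatorname{Prob}(h_{t,i}\le zu^2)\,dz\le Cu^a.$$

So Theorem III.2 applies with $M(u)=1+CTu^a$. For $u\ge u_*$ we have $1+uM(u)\le CTu^{a+1}$, whence $R(M)\ge cr_T$. ∎

### Proof of Theorem IV.1

We take $\sigma=1$. Constants may depend on $\Pi$ and $\beta$.

**Step 1 (Lower bounds).** Since $\Pi\ne I$, some coordinate has leverage $h>0$. Apply Theorem III.2 with $M(u)=Te^{-h/u^2}$. This is at most one for $u^2\le h/\ln T$, so $R(M)^2\ge h/(4\ln T)$. The lower bound in (a) follows.

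For (b), let $(\Pi\circ\Pi)s=0$ with $\|s\|_\infty=1$. The squared Frobenius norm of $\Pi\operatorname{diag}(s)\Pi$ is $s^\top(\Pi\circ\Pi)s=0$. Put $\Sigma_\pm:=\frac12I\pm\frac14\operatorname{diag}(s)$. The laws $\mathcal N(0,\Sigma_\pm)$ belong to $\mathcal S$, and their distance is at least $\sqrt{2/\pi}\,(\sqrt3-1)/2>1/4$.

Take $\alpha_t:=\lambda F_t^\dagger\eta_t$ with fresh standard Gaussian $\eta_t$, and write $P:=I-\Pi$. The vectors $x_{t+1}-f_t^{(0)}$ are then independent with law $\mathcal N(0,\Sigma_\pm+\lambda^2P)$. After the invertible map $\Pi+P/\lambda$, both covariances converge to $\frac12\Pi+P\succ0$ as $\lambda\to\infty$. For fixed $T$, the total variation distance between the two data laws therefore tends to zero. A valid radius of at most $1/8$ would give a test between them with both error probabilities at most $\beta<1/2$, a contradiction.

**Step 2 (An ambiguity set for case (a)).** Put $\omega_l:=\Pi e_l$. The matrices $\omega_l\omega_l^\top$ have Gram matrix $\Pi\circ\Pi$, so they are linearly independent. Choose symmetric $Q_i$ with $\omega_l^\top Q_i\omega_l=\mathbf 1_{\{l=i\}}$, and put $v_i:=\omega_i/\|\omega_i\|^2$. For $\mu\in\mathcal S$ and $z\in\mathbb C^n$, define

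$$\Phi_\mu(z):=\prod_l\phi_{\mu_l}(\omega_l^\top z),\qquad\hat\Phi(z):=\frac1T\sum_{t<T}e^{\imath z^\top\Pi w_t}.$$

The function $\hat\Phi$ is observed. The subGaussian bound gives $|\Phi_\mu(z)|\le e^{\|z\|^2/2}$ and $\mathbb E|\hat\Phi(z)-\Phi_{\mathbb W}(z)|^2\le e^{2\|z\|^2}/T$.

Let $K:=c_0\sqrt{\ln T}$, with $T$ large enough that $K\ge8$. The finitely many constants $C$ below do not depend on $c_0$. We choose $c_0$ so that $Cc_0^2\le1/8$ for all of them.

Let $\mathcal D\subset\mathbb C^n$ be the centered ball of radius $\rho:=1+K\max_i\|v_i\|$. Retain those $\mu\in\mathcal S$ for which the average of $|\hat\Phi-\Phi_\mu|^2$ over $\mathcal D$ is at most $e^{2\rho^2}/(\beta T)$. By Markov's inequality, $\mathbb W$ is retained with probability at least $1-\beta$.

**Step 3 (Its diameter).** Let $\mu,\nu$ be retained, with marginal characteristic functions $\phi_l,\psi_l$, and fix $i$. At the points $\zeta v_i$ with $|\zeta|\le K$, the mean value and Cauchy inequalities bound $\Phi_\mu-\Phi_\nu$ and its derivatives up to order two by $T^{-1/2}e^{CK^2}$. They also bound $\Phi_\mu$, $\Phi_\nu$ and their derivatives up to order two by $e^{CK^2}$.

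Apply Lemma A.3 to $\zeta\mapsto\Phi_\mu(\zeta v_i)$. On the resulting radius and circle, $|\Phi_\mu(\zeta v_i)|\ge e^{-CK^2}$. Hence $|\Phi_\nu(\zeta v_i)|\ge\frac12e^{-CK^2}$ there for large $T$, and no factor of either product vanishes. Since $\omega_i^\top v_i=1$, on this path we have

$$(\ln\phi_i)''(\zeta)=\operatorname{tr}\left[Q_i\left(\frac{\nabla^2\Phi_\mu}{\Phi_\mu}-\frac{\nabla\Phi_\mu\nabla\Phi_\mu^\top}{\Phi_\mu^2}\right)\right](\zeta v_i),$$

and likewise for $\psi_i$ and $\Phi_\nu$.

Continue $\ell:=\ln(\phi_i/\psi_i)$ from the origin along the radius and then once around the circle. The preceding bounds give $|\ell''|\le T^{-1/2}e^{CK^2}$. Centering gives $\ell(0)=\ell'(0)=0$. Integrating twice along the path, whose length is at most $8K$, yields $|\ell|\le T^{-1/2}e^{CK^2}\le1$. Therefore, on the circle,

$$|\phi_i-\psi_i|=|\psi_i|\,|e^\ell-1|\le T^{-1/2}e^{CK^2}.$$

The circle has radius at least $K/2$. Cauchy's formula for the entire function $g_i(\zeta):=(\phi_i(\zeta)-\psi_i(\zeta))/\zeta$ now gives $\|g_i\|_{(0,K/4)}\le T^{-1/2}e^{CK^2}\le T^{-3/8}$. By Lemma A.1,

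$$d_W(\mu_i,\nu_i)\le5T^{-3/8}+32/K.$$

Summing over $i$, and centering the ball at any retained law, proves the upper bound in (a). ∎
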